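# DIMENSION-FREE DISTRIBUTED LEARNING OF FLAT CONVEX MINIMA WITH RANDOM MODULATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Log-bit schemes let $n$ agents on a graph train a $d$-dimensional model by exchanging one quantized scalar per round. Short messages save little, however, if the number of rounds grows with $d$. We show that for convex objectives and agents with common randomness, the total communication is controlled by the flatness of a single solution.

Suppose that some model of norm at most $R$ has expected loss $v$ when Gaussian noise of variance $\sigma^2\le R^2$ is added to every coordinate. For Lipschitz local losses, split arbitrarily, the agents reach expected loss $v+\varepsilon$ with $\widetilde{\mathcal O}(R^2/\sigma^2)$ bits per link. No smoothness is assumed and $d$ does not appear. The Lipschitz constant, $n$ and $1/\varepsilon$ enter only through logarithms.

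For $L$-smooth objectives we find the exact order. Suppose that noise of each variance $\sigma^2$ raises the loss at a minimizer of norm at most $R$ by at most $\tau\sigma^2/2$, where $\tau\ge L$. Then messages of $\lceil\frac12\log_2n\rceil+1$ bits give accuracy $\varepsilon$ in $\mathcal O(\tau R^2/\varepsilon+D\sqrt{LR^2/\varepsilon})$ rounds on a graph of diameter $D$. The total of $\mathcal O(n\log n\cdot\tau R^2/\varepsilon)$ bits is optimal among interactive protocols when $d\ge\tau R^2/\varepsilon$ and $\varepsilon/(LR^2)$ is small. Local computation is not charged, and the output may have norm larger than $R$.

## 1 INTRODUCTION

When training data are spread over many devices, the devices must cooperate to solve

$$\min_{x\in\mathbb R^d}F(x)=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$

where only agent $i$ knows $f_i$. For a large model, even one exchange of a gradient can be too expensive.

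The paper *Log-Bit Distributed Learning with Harmonic Modulation* (Anonymous; henceforth HarMo) proposes an extreme remedy. Each agent projects its update on a deterministic sinusoidal direction and sends one quantized scalar. For strongly convex objectives, that paper states an $\mathcal O(1/t)$ rate with $\mathcal O(\log d)$-bit messages. It leaves the dependence of the rate on $d$ open. This dependence decides whether the method saves communication or only spreads it over more rounds. We therefore ask: *when can a model be trained with far fewer bits in total than it has parameters, and how many bits are needed?*

There is a classical benchmark for the easier task of *describing* a model that one already knows. If a model $u$ tolerates Gaussian noise of variance $\sigma^2$, its description length is the divergence between $\mathcal N(u,\sigma^2I)$ and $\mathcal N(0,\sigma^2I)$. This equals $\|u\|^2/(2\sigma^2)$ in every dimension (Hinton & van Camp, 1993; see also Hochreiter & Schmidhuber, 1997). In (1), nobody knows $u$, and $F$ may be very sharp away from $u$.

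We prove that for convex objectives, *finding* a model that good costs the same order of bits, up to logarithms. Our methods combine (i) random modulation directions, (ii) an averaging step that forgets old modulation noise, and (iii) a Gaussian smoothing of $F$, which is jointly convex in the model and the noise level. By joint convexity, wherever modulation noise is costly, a step towards a flat solution gains enough to pay for it. Our contributions are as follows.

- **General convex objectives.** With one sign per iteration, we match a weighted average of the losses of the best noisy models at noise levels $\mathcal O(R/\sqrt t)$. For Lipschitz local losses, $\widetilde{\mathcal O}(R^2/\sigma^2)$ bits per link suffice to match any one noise level $\sigma\le R$ (Theorem 4.1).
- **Smooth convex objectives.** A phase modulation scheme uses messages of about $\frac12\log_2n$ bits, whatever the heterogeneity of the data. If the noisy loss at one solution grows at most quadratically, it attains an $\mathcal O(1/t)$ rate whose leading term involves neither $d$ nor the graph (Theorem 4.2).
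- **Optimality.** In high dimension the total cost of this scheme is optimal up to a constant, including its factor $\log n$ (Theorem 5.1). For two agents with normalized features in high dimension, logistic regression costs $\Theta(R^2/\varepsilon)$ bits and Lipschitz losses cost $\Theta(R^2/\varepsilon^2)$. Deterministic schemes, including HarMo, need $\Omega(d)$ bits for logistic regression (Section 5.2).

## 2 PROBLEM DEFINITION

### 2.1 LEARNING ON GRAPHS AND FLAT SOLUTIONS

The $n\ge2$ agents are the vertices of a fixed, connected, undirected graph of diameter $D$. They know a rooted spanning tree of depth at most $D$. Throughout, each $f_i$ is continuous with at most exponential growth, and $F$ is convex. The individual $f_i$ need not be convex or similar to each other.

For $\xi\sim\mathcal N(0,I_d)$ and a given radius $R>0$, define

$$F_\sigma(x)=\mathbb E\,F(x+\sigma\xi),\qquad V(\sigma)=\min_{\|u\|\le R}F_\sigma(u).\tag{2}$$

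We define $f_{i,\sigma}$ in the same way. Thus $V(0)$ is the best loss in the ball of radius $R$, and $V(\sigma)$ is the best loss of such a model after noise is added. A flat solution makes $V(\sigma)-V(0)$ small. The radius constrains the benchmark only. The agents may output any point of $\mathbb R^d$.

### 2.2 DIGITAL COMMUNICATION

The agents share an unlimited source of randomness, independent of the data. Local computation, including the evaluation of $f_{i,\sigma}$ and its gradient, is exact and free. In our algorithms, each tree link carries at most one message per round in each direction, and all agents output the same model.

Our lower bounds hold in the more permissive blackboard model. Every bit is seen by all agents and is counted once. The board and the common randomness determine who writes next and when the protocol ends. The cost is the worst-case number of bits, and only agent 1 must produce an output.

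### 2.3 RELATED WORK

**Bit Complexity of Optimization.** The subject goes back to Tsitsiklis & Luo (1987), who showed that general convex problems need a number of bits at least linear in $d$. Vempala et al. (2020) and Ghadiri et al. (2024) study regression and linear programming in this regime. Acharya et al. (2019) obtain communication logarithmic in $d$ for linear models, including $\widetilde{\mathcal O}(R^2/\varepsilon^2)$ bits per machine for Lipschitz losses. Their machines all sample from one distribution, whereas our data may be split arbitrarily.

**Scalar Communication and Curvature.** Wang et al. (2024), HarMo and Rostami & Kia (2026) study decentralized methods that send one projection at a time. The closest work to ours is CORE (Yue et al., 2023b). It uses common Gaussian directions and reports a cost of order $\tau R^2/\varepsilon$ real numbers, where $\tau$ bounds the Hessian trace *everywhere*. Yue et al. (2023a) give related zeroth-order bounds, and arXiv:2612.06907 extends the trace-based analysis of the two-point method beyond quadratics. The order $\tau R^2/\varepsilon$ for real scalars under a global trace bound is due to this line of work. We replace the global bound by flatness at one point and cover nonsmooth objectives. We also count bits and prove matching lower bounds. Peng et al. (2026) study the price of determinism under a trace bound in nonconvex zeroth-order optimization.

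**Techniques We Borrow.** Algorithm 1 combines relaxed greedy averaging (Frank & Wolfe, 1956; Jones, 1992), the comparison of two opposite random steps (Bergou et al., 2020) and Gaussian smoothing (Nesterov & Spokoiny, 2017). Algorithm 2 is accelerated by optimistic online-to-batch conversion (Cutkosky, 2019; Joulani et al., 2020). Its encoder uses subtractive dither (Schuchman, 1964) and modular sums (Körner & Marton, 1979; Lu & De Sa, 2020). The change of variables in Lemma 3.2 is the finite-dimensional case of a formula of Ramer (1974). Theorem 5.1 uses the identity of Guo et al. (2005). It adds information over many scales, in the spirit of Braverman et al. (2020). A related accumulation of rounding errors on trees appears in Yang et al. (2017).

## 3 RANDOM MODULATION

### 3.1 SIGN AND PHASE MODULATION

Both schemes draw a fresh common direction $\psi\sim\mathcal N(0,I_d)$ for each scalar. In *sign modulation*, the network only decides between a step along $\psi$ and a step along $-\psi$.

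*Phase modulation* conveys a sum $\theta=\sum_i\theta_i$ of private vectors. The sum should be small, but the summands may be arbitrarily large. Set

$$m=\lceil\tfrac12\log_2n\rceil+1,\qquad Q=2^m,\qquad\alpha=\Big(\frac{\sin(\pi/Q)}{\pi/Q}\Big)^n.$$

Since $Q\ge2\sqrt n$, we have $\alpha\ge1-n\pi^2/(6Q^2)>1/2$.

**Encoder.** Let $U_1,\dots,U_n$ be common independent uniform variables on $[0,1)$. Agent $i$ forms the $m$-bit symbol

$$q_i=\Big\lfloor\frac Q{2\pi}\langle\psi,\theta_i\rangle+U_i\Big\rfloor\bmod Q.$$

Partial sums modulo $Q$ travel up the tree, and the total $q$ travels back down.

**Decoder.** Every agent computes the phase $\phi=\frac{2\pi}Q\big(q-\sum_i(U_i-\frac12)\big)$.

**Definition 3.1.** The channel $\mathcal C_B(\theta_1,\dots,\theta_n)$ repeats this procedure $B$ times independently and returns

$$z=\frac1{\alpha B}\sum_{j=1}^B\psi_j\sin\phi_j,\qquad\chi=\frac1{\alpha B}\sum_{j=1}^B\cos\phi_j.\tag{3}$$

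With pipelining, one call takes at most $B+2D$ rounds.

### 3.2 EXCITATION PROPERTIES

HarMo relies on persistent excitation, which requires the directions to span $\mathbb R^d$ and so takes at least $d$ steps. We use two properties that do not involve $d$. The first says that the better of two opposite random steps is as good as any short chosen step followed by noise.

**Lemma 3.1.** *Let $\Phi:\mathbb R^d\to\mathbb R$ be convex with at most exponential growth. For all $y\in\mathbb R^d$, $h>0$ and $\|a\|\le h\sqrt{2/\pi}$,*

$$\mathbb E\min\{\Phi(y+h\psi),\Phi(y-h\psi)\}\le\mathbb E\,\Phi(y+a+2h\xi).$$

The second bounds the effect of channel noise by the curvature at the point actually reached.

**Lemma 3.2.** *Fix $\theta_1,\dots,\theta_n$ with sum $\theta$. Let $(z,\chi)$ be as in (3), and put $w=z-\theta e^{-\|\theta\|^2/2}$.*

*(a) For $r>0$, $\ \mathbb P(|\chi-e^{-\|\theta\|^2/2}|>r)\le2e^{-Br^2/8}$.*

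*(b) Let $y:\mathbb R^d\to\mathbb R^d$ be a $C^1$ map with symmetric Jacobian $0\preceq J\preceq\frac14I$. For $0<\lambda\le B/128$,*

$$\mathbb E\exp\Big(\lambda\Big[\langle y(w),w\rangle-\frac16\|y(w)\|^2-\frac8B\operatorname{tr}J(w)\Big]\Big)\le2.$$

Both lemmas are proved in Appendix B.

## 4 LOG-BIT LEARNING WITH RANDOM MODULATION

### 4.1 THE ALGORITHMS

Algorithm 1 shrinks the current model and takes the better of two opposite steps. The shrinkage removes noise left by earlier steps.

---

**Algorithm 1** Learning with Sign Modulation

**Input:** $R$, $T$ and $1\ge\gamma_1\ge\dots\ge\gamma_T>0$. Set $x_0=0$. For $t=1,\dots,T$:

1. Set $\sigma_t=R\sqrt{\pi\gamma_t}$ and $h_t=\gamma_tR\sqrt{\pi/2}$. Draw $\psi_t$.
2. Form $x_t^\pm=(1-\gamma_t)x_{t-1}\pm h_t\psi_t$.
3. Agent $i$ computes the scalar $\delta_i=f_{i,\sigma_t}(x_t^+)-f_{i,\sigma_t}(x_t^-)$.
4. Set $x_t=x_t^+$ if $\sum_i\delta_i\le0$, and $x_t=x_t^-$ otherwise.

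**Output:** $x_T$.

---

In the *digital version*, each $\delta_i$ is clipped and rounded before it is summed along the tree. Appendix C gives the parameters.

In Algorithm 2, each agent accumulates its own gradients exactly. The accumulators may grow large, but the channel responds only to their sum. If the sum becomes too large to track, the algorithm stops. We will show that the current model is then already good enough.

---

**Algorithm 2** Learning with Phase Modulation

**Input:** $L$, $R$, $K$ and $\sigma_1\ge\dots\ge\sigma_K>0$. Set

$$\rho=96R,\quad\eta=\frac1{8L\rho},\quad\gamma_k=\frac2{k+1},\quad B_k=\Big\lceil10^7K+\frac{16\rho^2}{k\sigma_k^2}\Big\rceil,\quad x_1=0,\quad s_{i,0}=0.$$

For $k=1,\dots,K$:

1. Agent $i$ computes $g_{i,k}=\frac1n\nabla f_{i,\sigma_k}(x_k)$.
2. It sets $s_{i,k}=s_{i,k-1}-\eta k\,g_{i,k}$ and $\theta_{i,k+1}=s_{i,k}-\eta(k+1)g_{i,k}$.
3. If $k=K$, output $x_k$ and stop.
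4. Obtain $\chi_k$ from $\mathcal C_{B_{k+1}}(s_{1,k},\dots,s_{n,k})$. If $\chi_k<0.995$, output $x_k$ and stop.
5. Obtain $z_{k+1}$ from an independent call $\mathcal C_{B_{k+1}}(\theta_{1,k+1},\dots,\theta_{n,k+1})$.
6. Set $x_{k+1}=(1-\gamma_{k+1})x_k+\gamma_{k+1}\rho z_{k+1}$.

---

The constants in Algorithm 2 are chosen to keep the proof short and are not optimized.

### 4.2 CONVERGENCE RESULTS

**Theorem 4.1.** *Let $F$ be convex.*

*(a) With exact signs and $\gamma_t=2/(t+1)$, Algorithm 1 satisfies*

$$\mathbb E\,F(x_T)\le\sum_{t=1}^T\frac{2t}{T(T+1)}\,V\Big(\frac{6R}{\sqrt t}\Big).$$

*(b) Let every $f_i$ be $G$-Lipschitz, $0<\sigma\le R$ and $0<\varepsilon\le GR$. With*

$$\gamma_t=\frac{\sigma^2}{4\pi R^2},\qquad T=\Big\lceil\frac{4\pi R^2}{\sigma^2}\ln\frac{2GR}\varepsilon\Big\rceil,$$

*the digital version satisfies $\mathbb E\,F(x_T)\le V(\sigma)+\varepsilon$. Each iteration sends $\mathcal O(\log(nTGR/\varepsilon))$ bits over each tree link.*

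For smooth objectives, the message length can be made independent of both the accuracy and the size of the local gradients.

**Theorem 4.2.** *Let $F$ be convex with $L$-Lipschitz gradient. Let $0<\varepsilon\le LR^2$ and $K=\lceil14\sqrt{LR^2/\varepsilon}\,\rceil$. Suppose that $\|u\|\le R$, that $v\le\inf F+LR^2$, and that one of the following holds.*

*(a) For some $\tau>0$, $F_\sigma(u)\le v+\tau\sigma^2/2$ for all $\sigma>0$. In this case take $\sigma_k^2=LR^2/(2\tau Kk)$ and*

$$N=\frac{(L+\tau)R^2}\varepsilon.$$

*(b) $F_\sigma(u)\le v$ for one $\sigma>0$. In this case take $\sigma_k=\sigma/2$ and*

$$N=\frac{LR^2}\varepsilon+\frac{R^2}{\sigma^2}\ln K.$$

*Then, with probability at least $1-e^{-K}$, Algorithm 2 outputs $x$ with $F(x)\le v+\varepsilon$. Each tree link carries $\mathcal O(N)$ messages of $\lceil\frac12\log_2n\rceil+1$ bits, and the algorithm ends within*

$$\mathcal O\big(N+D\sqrt{LR^2/\varepsilon}\big)$$

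*rounds. The implied constants are absolute. The agents need not know $u$ or $v$.*

The proofs are in Appendices C and D. The condition on $v$ is automatic when $v=\min F$. A global bound $\operatorname{tr}\nabla^2F\le\tau$ implies (a) with $v=F(u)$.

Flatness at one point can be much weaker than a global trace bound. For example, let $F(x)=\frac12\operatorname{dist}(x,u+[-1,1]^d)^2$, so that $L=1$. The Hessian trace equals $d$ on an open set, so bounds based on the global trace are linear in $d$. On the other hand, $F_\sigma(u)\le\frac12d\sigma^2e^{-1/(2\sigma^2)}$. For $\varepsilon\le1/2$, case (b) applies with $v=\varepsilon$ and $\sigma^{-2}=2\ln(d/\varepsilon)$. The *total* communication is then logarithmic in $d$.

## 5 OPTIMALITY AND APPLICATIONS

### 5.1 QUADRATIC OPTIMIZATION

**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. Let $0<\varepsilon\le c\min\{L,\tau\}R^2$ and $d\ge\tau R^2/\varepsilon$. Consider convex quadratics $f_1,\dots,f_n$ with a common Hessian $H$, where $H\preceq LI$ and $\operatorname{tr}H\le\tau$, such that $F$ has a minimizer of norm at most $R$. Any protocol that achieves $F(x)\le\min F+\varepsilon$ with probability at least $2/3$ on all these instances uses at least*

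$$c\,n\log_2n\cdot\frac{\tau R^2}\varepsilon$$

*bits.*

The proof is in Appendix E. These instances satisfy case (a) of Theorem 4.2 with $v=\min F$. Hence, for $\tau\ge L$ and in the stated range, the bit complexity of that class is

$$\Theta\big(n\log n\cdot\tau R^2/\varepsilon\big)$$

on every connected graph. The factor $\log n$ is forced by instances whose local minimizers lie far apart.

### 5.2 LOGISTIC REGRESSION AND LIPSCHITZ LOSSES

Let $f_i(x)=\sum_jp_{ij}\ell_{ij}(\langle a_{ij},x\rangle)$, where $(p_{ij})_j$ is a finite probability vector and $\|a_{ij}\|\le1$. Let $R\ge1$ and $\varepsilon\le1/2$. The task is to achieve $F(x)\le V(0)+\varepsilon$ with probability at least $2/3$. For these models, Gaussian smoothing needs only one-dimensional integrals.

**Corollary 5.2.** *For the logistic loss $\ell(r)=\ln(1+e^{-r})$, the task can be solved with $\mathcal O(\log n\cdot R^2/\varepsilon)$ bits per link. For nonnegative, convex, 1-Lipschitz losses with $\ell_{ij}(0)\le1$, such as the hinge loss, $\mathcal O(\log n\cdot R^2/\varepsilon^2)$ bits per link suffice.*

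**Proposition 5.3.** *Let $n=2$, and let $c>0$ be a sufficiently small absolute constant.*

*(a) The guarantee of Theorem 4.1(b) requires $\Omega(R^2/\sigma^2)$ bits if $\sigma\le cR$, $\varepsilon\le cGR$ and $d\ge R^2/\sigma^2$.*

*(b) Let $\varepsilon\le c$. Logistic regression requires $\Omega(R^2/\varepsilon)$ bits if $d\ge R^2/\varepsilon$. The class of Lipschitz losses above requires $\Omega(R^2/\varepsilon^2)$ bits if $d\ge R^2/\varepsilon^2$.*

*(c) A deterministic protocol for logistic regression with $R\ge3$ and $\varepsilon\le1/100$ requires $d/8$ bits.*

Both statements are proved in Appendix F. The proposition uses standard counting and fooling-set arguments.

## 6 CONCLUSIONS

With common randomness, one flat solution makes a Lipschitz or smooth convex problem cheap to solve over a network, however sharp the objective is elsewhere. For smooth objectives whose noisy loss at that solution grows at most quadratically, phase modulation attains the optimal order of communication in high dimension. The logarithm in its message length is that of the number of agents.

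Our guarantees concern the loss. They do not bound the distance to a minimizer, and a ridge term $\frac\mu2\|x\|^2$ in $F$ adds $\mu d$ to $\tau$. We do not treat nonconvex objectives or the cost of local smoothing. We also do not know whether the factor $\ln K$ in Theorem 4.2(b) is necessary.

## REFERENCES

- Anonymous. Log-bit distributed learning with harmonic modulation. Submission to ICLR 2026.
- J. Acharya, C. De Sa, D. Foster, K. Sridharan. Distributed learning with sublinear communication. arXiv:1902.11259, 2019.
- E. Bergou, E. Gorbunov, P. Richtárik. Stochastic three points method for unconstrained smooth minimization. *SIAM J. Optim.*, 2020.
- M. Braverman, S. Garg, D. Woodruff. The coin problem with applications to data streams. *FOCS*, 2020.
- A. Cutkosky. Anytime online-to-batch, optimism and acceleration. *ICML*, 2019.
- M. Frank, P. Wolfe. An algorithm for quadratic programming. *Naval Res. Logist. Quart.*, 1956.
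- M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, G. Ye. Improving the bit complexity of communication for distributed convex optimization. arXiv:2403.19146, 2024.
- D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.
- G. Hinton, D. van Camp. Keeping neural networks simple by minimizing the description length of the weights. *COLT*, 1993.
- S. Hochreiter, J. Schmidhuber. Flat minima. *Neural Computation*, 1997.
- L. Jones. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Ann. Statist.*, 1992.
- P. Joulani, A. Raj, A. György, C. Szepesvári. A simpler approach to accelerated optimization: iterative averaging meets optimism. *ICML*, 2020.
- J. Körner, K. Marton. How to encode the modulo-two sum of binary sources. *IEEE Trans. Inf. Theory*, 1979.
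- Y. Lu, C. De Sa. Moniqua: modulo quantized communication in decentralized SGD. *ICML*, 2020.
- Y. Nesterov, V. Spokoiny. Random gradient-free minimization of convex functions. *Found. Comput. Math.*, 2017.
- Y. Peng, Z. Tang, W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: the price of determinism under low curvature trace. arXiv:2610.27550, 2026.
- R. Ramer. On nonlinear transformations of Gaussian measures. *J. Funct. Anal.*, 1974.
- *Revisiting the dimension dependence of zeroth-order optimization under Hessian trace-norm conditions.* arXiv:2612.06907, 2026.
- M. Rostami, S. Kia. Scalar communication via random direction refreshing for distributed optimization. arXiv:2610.05666, 2026.
- L. Schuchman. Dither signals and their effect on quantization noise. *IEEE Trans. Commun. Technol.*, 1964.
- J. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. *J. Complexity*, 1987.
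- S. Vempala, R. Wang, D. Woodruff. The communication complexity of optimization. *SODA*, 2020.
- L. Wang, Z. Ren, D. Yuan, G. Shi. Distributed solvers for network linear equations with scalarized compression. Preprint, 2024.
- Y. Yang, P. Grover, S. Kar. Rate distortion for lossy in-network linear function computation and consensus. *IEEE Trans. Inf. Theory*, 2017.
- P. Yue, L. Yang, C. Fang, Z. Lin. Zeroth-order optimization with weak dimension dependency. arXiv:2307.05753, 2023a.
- P. Yue, H. Zhao, C. Fang, D. He, L. Wang, Z. Lin, S.-C. Zhu. CORE: common random reconstruction for distributed optimization with provable low communication complexity. arXiv:2309.13307, 2023b.

## A NOTATION AND ELEMENTARY FACTS

Norms are Euclidean. For a unit vector $\mathbf e$, we write $P=I-\mathbf e\mathbf e^\top$.

The map $(x,\sigma)\mapsto F_\sigma(x)$ is jointly convex, since it is an average of convex functions of $(x,\sigma)$. It satisfies

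$$\mathbb E\,F_\sigma(x+h\xi)=F_{\sqrt{\sigma^2+h^2}}(x).$$

By Jensen's inequality, $F_\sigma(x)$ and $V(\sigma)$ are nondecreasing in $\sigma\ge0$. In particular $F\le F_\sigma$. For $\sigma>0$ the map is smooth, and the heat equation gives

$$\partial_\sigma F_\sigma(x)=\sigma\operatorname{tr}\nabla^2F_\sigma(x)\ge0.\tag{A.1}$$

Smoothing does not increase the Lipschitz constant of a function or of its gradient. A nonnegative function $\Lambda$ on $\mathbb R^d$ with $L$-Lipschitz gradient satisfies

$$\|\nabla\Lambda\|^2\le2L\Lambda.\tag{A.2}$$

Finally, let $\varphi$ be convex, let $X'$ be an independent copy of a real random variable $X$, and let $b'$ be an independent uniform sign. Then

$$\mathbb E\varphi(X-\mathbb EX)\le\mathbb E\varphi(X-X')=\mathbb E\varphi(b'(X-X'))\le\mathbb E\varphi(2b'X).\tag{A.3}$$

## B PROOFS OF LEMMAS 3.1 AND 3.2: EXCITATION PROPERTIES

*Proof of Lemma 3.1.* Write $a=\|a\|\mathbf e$ with $\|\mathbf e\|=1$, and let $\zeta=\langle\psi,\mathbf e\rangle$. Put $r_0=\|a\|/(h\sqrt{2/\pi})\in[0,1]$. Using an independent coin, let $b=\operatorname{sign}\zeta$ with probability $(1+r_0)/2$, and let $b=-\operatorname{sign}\zeta$ otherwise.

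Then $X=b\zeta$ satisfies $|X|=|\zeta|$ and $\mathbb EX=\|a\|/h$. The vector $bP\psi$ has law $\mathcal N(0,P)$ and is independent of $X$. Consider the convex function

$$\varphi(r)=\mathbb E\,\Phi(y+a+hr\mathbf e+hP\xi).$$

Since $b'X$ is standard Gaussian, (A.3) gives

$$\mathbb E\min_\pm\Phi(y\pm h\psi)\le\mathbb E\,\Phi(y+hb\psi)=\mathbb E\varphi(X-\mathbb EX)\le\mathbb E\varphi(2\zeta).$$

By Jensen's inequality, adding an independent $\mathcal N(0,3h^2P)$ vector to the argument of $\Phi$ cannot decrease the last expectation. The result is $\mathbb E\,\Phi(y+a+2h\xi)$. $\square$

*Proof of Lemma 3.2.* In one repetition, $\phi\equiv\langle\psi,\theta\rangle+E\pmod{2\pi}$, where

$$E=\frac{2\pi}Q\sum_i\Big(\frac12-\operatorname{frac}\Big(\frac Q{2\pi}\langle\psi,\theta_i\rangle+U_i\Big)\Big).$$

Given $\psi$, this is a sum of $n$ independent uniform variables on $[-\pi/Q,\pi/Q]$. Hence $E$ is independent of $\psi$, with $\mathbb E\cos E=\alpha$ and $\mathbb E\sin E=0$. The Gaussian characteristic function and its gradient give

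$$\mathbb E\cos\phi=\alpha e^{-\|\theta\|^2/2},\qquad\mathbb E[\psi\sin\phi]=\alpha\theta e^{-\|\theta\|^2/2}.$$

Part (a) is now Hoeffding's inequality for variables in $[-2,2]$.

For (b), write $\theta=\|\theta\|\mathbf e$ with $\|\mathbf e\|=1$, and let $\zeta_j=\langle\psi_j,\mathbf e\rangle$. The vectors $P\psi_j$ are independent of all pairs $(\zeta_j,E_j)$. Conditionally on these pairs, $w$ is distributed as $p\mathbf e+\kappa\omega$, where $\omega$ is standard Gaussian on $\mathbf e^\perp$ and

$$p=\frac1{\alpha B}\sum_j\big(\zeta_j\sin\phi_j-\mathbb E[\zeta_j\sin\phi_j]\big),\qquad\kappa^2=\frac{\sum_j\sin^2\phi_j}{\alpha^2B^2}\le\frac4B.$$

Fix $p$ and $\kappa$. The map $\omega\mapsto\omega-\lambda\kappa Py(p\mathbf e+\kappa\omega)$ has Jacobian $I-\lambda\kappa^2PJP$ on $\mathbf e^\perp$, and $\lambda\kappa^2\|J\|\le1/2$. It is the identity minus a contraction, and hence a diffeomorphism. Changing variables in the Gaussian density gives

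$$\mathbb E_\omega\Big[\det(I-\lambda\kappa^2PJP)\exp\Big(\lambda\langle y,\kappa\omega\rangle-\tfrac12\lambda^2\kappa^2\|Py\|^2\Big)\Big]=1,$$

where $y$ and $J$ are evaluated at $w$. Since $1-r\ge e^{-2r}$ on $[0,1/2]$, the determinant is at least $\exp(-8\lambda\operatorname{tr}J/B)$. Also $\frac12\lambda\kappa^2\le\frac1{12}$. Therefore

$$\mathbb E_\omega\exp\Big(\lambda\Big[\langle y,\kappa\omega\rangle-\frac1{12}\|y\|^2-\frac8B\operatorname{tr}J\Big]\Big)\le1.$$

As $p\langle y,\mathbf e\rangle\le\frac1{12}\|y\|^2+3p^2$, the expectation in (b) is at most $\mathbb Ee^{3\lambda p^2}$.

For $X=\zeta_j\sin\phi_j$ we have $|X|\le|\zeta_j|$. By (A.3),

$$\mathbb Ee^{r(X-\mathbb EX)}\le\mathbb E\cosh(2r\zeta_j)=e^{2r^2}.$$

Hence $\mathbb Ee^{rp}\le e^{8r^2/B}$ for all real $r$. With an independent standard Gaussian $\zeta$, we conclude that

$$\mathbb Ee^{3\lambda p^2}=\mathbb Ee^{\sqrt{6\lambda}\,\zeta p}\le\mathbb Ee^{48\lambda\zeta^2/B}=(1-96\lambda/B)^{-1/2}\le2.\qquad\square$$

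## C PROOF OF THEOREM 4.1: GENERAL CONVEX OBJECTIVES

*Proof.* Fix $t$, condition on $x_{t-1}$, and write $\gamma=\gamma_t$. Let $u$ attain $V(2\sigma_t)$. Apply Lemma 3.1 with $\Phi=F_{\sigma_t}$, $y=(1-\gamma)x_{t-1}$ and $a=\gamma u$. This is allowed because $\|\gamma u\|\le\gamma R=h_t\sqrt{2/\pi}$. The resulting noise variance is

$$\sigma_t^2+4h_t^2=(1+2\gamma)\sigma_t^2\le\big((1-\gamma)\sigma_t+\gamma\cdot2\sigma_t\big)^2.$$

Set $\sigma_0=\sigma_1$. Monotonicity in the noise level and joint convexity give

$$\begin{aligned}\mathbb E\min_\pm F_{\sigma_t}(x_t^\pm)&\le(1-\gamma)F_{\sigma_t}(x_{t-1})+\gamma F_{2\sigma_t}(u)\\&\le(1-\gamma)F_{\sigma_{t-1}}(x_{t-1})+\gamma V(2\sigma_t).\end{aligned}\tag{C.1}$$

*(a)* With exact signs, $x_t$ attains the minimum in (C.1). Put $A_t=t(t+1)/2$. Then $A_t(1-\gamma_t)=A_{t-1}$ and $A_t\gamma_t=t$. Multiplying (C.1) by $A_t$, taking expectations and summing yields

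$$A_T\,\mathbb EF_{\sigma_T}(x_T)\le\sum_{t=1}^TtV(2\sigma_t).$$

The claim follows from $F\le F_{\sigma_T}$ and $2\sigma_t=R\sqrt{8\pi/(t+1)}\le6R/\sqrt t$.

*(b)* Now $\sigma_t=\sigma/2$ and $h_t\le R$. Put $\nu=\varepsilon/(2T)$ and $M=2G^2R^2/\nu$. Agent $i$ clips $\delta_i$ to $[-M,M]$ and rounds it to the nearest multiple $\hat\delta_i$ of $\nu$. In units of $\nu$, all partial sums are integers of magnitude at most $n(M/\nu+1)$. This gives the stated message length.

Given $x_{t-1}$, the scalar $\delta_i$ is an odd, $2h_tG$-Lipschitz function of $\psi_t$. The Gaussian Poincaré inequality gives $\mathbb E\delta_i^2\le4G^2R^2$. Since $(|r|-M)_+\le r^2/(4M)$, we get

$$\mathbb E|\delta_i-\hat\delta_i|\le\frac\nu2+\frac{G^2R^2}M=\nu.$$

If rounding causes the worse candidate to be chosen, the extra loss is $|\frac1n\sum_i\delta_i|\le\frac1n\sum_i|\delta_i-\hat\delta_i|$. So (C.1) gives

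$$\mathbb EF_{\sigma/2}(x_t)-V(\sigma)\le(1-\gamma)\big(\mathbb EF_{\sigma/2}(x_{t-1})-V(\sigma)\big)+\nu.$$

Initially, $F_{\sigma/2}(0)\le F_\sigma(0)\le V(\sigma)+GR$. Therefore

$$\mathbb EF(x_T)-V(\sigma)\le e^{-\gamma T}GR+T\nu\le\varepsilon.\qquad\square$$

## D PROOF OF THEOREM 4.2: SMOOTH CONVEX OBJECTIVES

*Proof.* Each tree link carries at most $2\sum_kB_k$ symbols in each direction, and there are at most $2\sum_kB_k+4DK$ rounds. In both cases $\sum_kB_k=\mathcal O(N)$. It remains to prove the accuracy bound.

Put $A_k=k(k+1)/2$ and $\beta=R/\rho=1/96$. In both cases, the choice of $\sigma_k$ ensures

$$\sum_{j=1}^kjF_{2\sigma_j}(u)\le A_kv+LR^2\qquad(1\le k\le K).\tag{D.1}$$

Let $g_k$, $s_k$ and $\theta_k$ be the sums over $i$ of $g_{i,k}$, $s_{i,k}$ and $\theta_{i,k}$. Write

$$\mathcal F_k=F_{\sigma_k}(x_k),\qquad H_k=\nabla^2F_{\sigma_k}(x_k),\qquad y_k=\eta kg_k=s_{k-1}-s_k.$$

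Then $g_k=\nabla F_{\sigma_k}(x_k)$. For $k\ge2$,

$$\theta_k-s_k=\eta k(g_k-g_{k-1}),\qquad\theta_k=s_{k-1}+\tfrac k{k-1}(s_{k-1}-s_{k-2}).\tag{D.2}$$

**Step 1: two likely events.** Let $\mathcal E_1$ be the event that every computed $\chi_k$ is within $0.002$ of $e^{-\|s_k\|^2/2}$. By Lemma 3.2(a), it fails with probability at most $2Ke^{-5K}$. We have $e^{-1/128}<0.993$ and $e^{-1/512}>0.997$. Thus, on $\mathcal E_1$:

- if the algorithm passes line 4 at stage $k$, then $\|s_k\|\le1/8$;
- if it stops there, then $\|s_k\|\ge1/16$.

By (D.2) and $s_0=0$, every transmitted $\theta_k$ then has norm at most $1/2$.

For $k\ge2$ such that $x_k$ is computed, put

$$w_k=z_k-\theta_ke^{-\|\theta_k\|^2/2},\qquad Z_k=\langle y_k,w_k\rangle-\frac16\|y_k\|^2-\frac\eta\rho k\sigma_k^2\operatorname{tr}H_k.$$

After the algorithm stops, put $Z_k=0$. Condition on everything before the call that produces $z_k$. Then $y_k$ is a function of $w_k$ with Jacobian $J=\eta k\gamma_k\rho H_k$. It satisfies $0\preceq J\preceq2\eta\rho LI=\frac14I$, and

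$$\frac\eta\rho k\sigma_k^2\operatorname{tr}H_k=\frac{\sigma_k^2}{\gamma_k\rho^2}\operatorname{tr}J\ge\frac8{B_k}\operatorname{tr}J.$$

Take $\lambda=10^7K/128$. By Lemma 3.2(b), the process $2^{1-k}\exp(\lambda\sum_{j=2}^kZ_j)$ is a nonnegative supermartingale that starts at 1. Let $\mathcal E_2$ be the event that $\sum_{j=2}^kZ_j\le5\beta^2$ for all $k\le K$. By the maximal inequality, it fails with probability at most $2^Ke^{-5\beta^2\lambda}\le2^Ke^{-42K}$.

Both events hold with probability at least $1-e^{-K}$. We assume them from now on.

**Step 2: the potential of the channel.** Define

$$\Psi(s)=\begin{cases}1-e^{-\|s\|^2/2},&\|s\|\le1,\\1-e^{-1/2}+e^{-1/2}(\|s\|-1),&\|s\|\ge1.\end{cases}$$

On the unit ball, $\nabla\Psi(s)=se^{-\|s\|^2/2}$ and $\nabla^2\Psi(s)=e^{-\|s\|^2/2}(I-ss^\top)$. The function $\Psi$ is $C^2$, with $0\preceq\nabla^2\Psi\preceq I$ everywhere and $\nabla^2\Psi\succeq\frac12I$ for $\|s\|\le1/2$. Moreover,

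$$\tfrac13\min\{\|s\|^2,\|s\|\}\le\Psi(s)\le\tfrac12\|s\|^2.\tag{D.3}$$

Since $\|\theta_k\|\le1/2$, we have $z_k=\nabla\Psi(\theta_k)+w_k$. Expand $\Psi$ around $\theta_k$, using the upper Hessian bound at $s_k$ and the lower one at $s_{k-1}$. Subtracting the two expansions gives

$$\langle y_k,\nabla\Psi(\theta_k)\rangle\le\Psi(s_{k-1})-\Psi(s_k)+\tfrac12\|s_k-\theta_k\|^2-\tfrac14\|s_{k-1}-\theta_k\|^2.\tag{D.4}$$

**Step 3: one stage.** Let $k\ge2$. By joint convexity and (A.1), the function

$$\Lambda(x,\sigma)=F_\sigma(x)-\mathcal F_k-\langle g_k,x-x_k\rangle-(\sigma-\sigma_k)\sigma_k\operatorname{tr}H_k$$

is nonnegative. Apply (A.2) to $\Lambda(\cdot,\sigma_{k-1})$ at $x_{k-1}$, and use $\sigma_{k-1}\ge\sigma_k$. This gives

$$\mathcal F_k-\mathcal F_{k-1}\le\langle g_k,x_k-x_{k-1}\rangle-\frac1{2L}\|g_k-g_{k-1}\|^2.\tag{D.5}$$

The inequality $\Lambda(u,2\sigma_k)\ge0$ reads

$$\mathcal F_k-F_{2\sigma_k}(u)\le\langle g_k,x_k-u\rangle-\sigma_k^2\operatorname{tr}H_k.\tag{D.6}$$

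The last term of (D.6) pays for the channel noise, however large the curvature at $x_k$ is.

Add $A_{k-1}$ times (D.5) to $k$ times (D.6), and multiply by $\eta/\rho$. The update rule gives $A_kx_k-A_{k-1}x_{k-1}=k\rho z_k$. Also, $A_{k-1}\ge k^2/4$, the choice $\eta=1/(8L\rho)$ and (D.2) give

$$\frac{\eta A_{k-1}}{2L\rho}\|g_k-g_{k-1}\|^2\ge\|s_k-\theta_k\|^2.$$

We obtain

$$\frac\eta\rho\big[A_k\mathcal F_k-A_{k-1}\mathcal F_{k-1}-kF_{2\sigma_k}(u)\big]\le\Big\langle y_k,z_k-\frac u\rho\Big\rangle-\|s_k-\theta_k\|^2-\frac\eta\rho k\sigma_k^2\operatorname{tr}H_k.$$

By Cauchy–Schwarz, $\frac12\|s_k-\theta_k\|^2+\frac14\|s_{k-1}-\theta_k\|^2\ge\frac16\|y_k\|^2$. Substituting (D.4) therefore yields

$$\frac\eta\rho\big[A_k\mathcal F_k-A_{k-1}\mathcal F_{k-1}-kF_{2\sigma_k}(u)\big]\le\Psi(s_{k-1})-\Psi(s_k)+\frac{\langle s_k-s_{k-1},u\rangle}\rho+Z_k.\tag{D.7}$$

**Step 4: the first stage.** Since $x_1=0$ and $F_{2\sigma_1}(u)\ge F_{\sigma_1}(u)$, convexity gives

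$$\frac\eta\rho\big[\mathcal F_1-F_{2\sigma_1}(u)\big]\le\frac{\langle s_1,u\rangle}\rho.\tag{D.8}$$

By (D.1) and the assumption on $v$, we have $F_{\sigma_1}(u)-\inf F\le2LR^2$. Then (A.2) gives $\|\nabla F_{\sigma_1}(u)\|\le2LR$, and hence $\|g_1\|\le3LR$. It follows that $\|s_1\|\le3\beta/8$ and $\Psi(s_1)\le9\beta^2/128$.

**Step 5: conclusion.** Let $x_k$ be the output. Sum (D.8) and (D.7) up to stage $k$. Use (D.1), the identity $(\eta/\rho)LR^2=\beta^2/8$ and the event $\mathcal E_2$. Since $\frac18+\frac9{128}+5<6$, we get

$$\frac\eta\rho A_k(\mathcal F_k-v)\le6\beta^2+\beta\|s_k\|-\Psi(s_k).\tag{D.9}$$

Suppose that $\|s_k\|\ge1/16=6\beta$. Then (D.3) gives $\Psi(s_k)\ge\|s_k\|/48=2\beta\|s_k\|$. The right side of (D.9) is at most zero, so $\mathcal F_k\le v$. This covers every early stop.

Otherwise $k=K$, and the right side of (D.9) is at most $12\beta^2$. Hence

$$\mathcal F_K-v\le\frac{96LR^2}{A_K}\le\frac{192LR^2}{K^2}\le\varepsilon.$$

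In both cases, $F(x_k)\le\mathcal F_k\le v+\varepsilon$. $\square$

## E PROOF OF THEOREM 5.1: THE LOWER BOUND

Write $\operatorname{mmse}(X\mid Y)=\mathbb E\|X-\mathbb E[X\mid Y]\|^2$. Information is measured in nats. We use the following identity of Guo et al. (2005). If $\mathbb E\|X\|^2<\infty$ and $Y_s=\sqrt sX+\xi$, with $\xi$ an independent standard Gaussian vector, then

$$I(X;Y_s)=\frac12\int_0^s\operatorname{mmse}(X\mid Y_r)\,dr,\tag{E.1}$$

and the integrand is nonincreasing in $r$.

*Proof.* Let the protocol use $T$ bits, and put $k=\lfloor10^{-6}\tau R^2/\varepsilon\rfloor$. For small enough $c$, we have $1\le k\le d$, $k=\Omega(\tau R^2/\varepsilon)$ and $\tau/k\le L$.

**Step 1: reduction to estimating a sum.** Draw $X_1,\dots,X_n\in\mathbb R^k$ with joint density proportional to

$$\exp\Big(-\frac12\sum_i\|X_i\|^2-\frac12\|S\|^2\Big),\qquad S=\sum_iX_i.\tag{E.2}$$

Then $S\sim\mathcal N(0,\frac n{n+1}I_k)$. Given the other inputs $X_{-i}$, the vector $X_i$ is Gaussian with covariance $\frac12I_k$.

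Let $x_{[k]}$ denote the first $k$ coordinates of $x$, and put $a=R/(20\sqrt k)$. Set

$$f_i(x)=\frac\tau{2k}\|x_{[k]}-naX_i\|^2,\qquad\text{so that}\qquad F(x)-\min F=\frac\tau{2k}\|x_{[k]}-aS\|^2.$$

The instance is admissible when $\|S\|\le20\sqrt k$. On other inputs, we cut the protocol off after $T$ bits. An $\varepsilon$-optimal output satisfies

$$\|x_{[k]}/a-S\|^2\le\frac{800k^2\varepsilon}{\tau R^2}\le\frac k{900}.$$

Run the protocol 200 times independently. Agent 1 selects an estimate $x_{[k]}/a$ that is within $\sqrt k/15$ of more than half of the estimates, or zero if there is none. It projects this estimate on the ball of radius $20\sqrt k$ to obtain $\hat S$.

On admissible inputs, Hoeffding's inequality gives $\|\hat S-S\|\le\sqrt k/10$ except with probability $e^{-11}$. On other inputs, $\|\hat S-S\|\le2\|S\|$. Since $\mathbb E\|S\|^4\le3k^2$,

$$\mathbb E\|\hat S-S\|^2\le\frac k{100}+1600e^{-11}k+\frac{12k}{400}\le\frac k8.\tag{E.3}$$

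By averaging, we can fix all randomness of the repeated protocol so that (E.3) still holds. Let $\Pi$ be its transcript, which has at most $200T$ bits. The set of inputs that produce any given transcript is a Cartesian product over the agents.

**Step 2: the transcript is informative at every scale.** With independent standard Gaussian vectors $\xi_i$, define

$$e_i(s)=\operatorname{mmse}\big(X_i\mid\Pi,X_{-i},\sqrt sX_i+\xi_i\big).$$

Fix $A\subseteq\{2,\dots,n\}$ of size $r\ge1$, and let $\bar X$ be the mean of $(X_i)_{i\in A}$. Reveal the inputs $X_{-A}$ outside $A$, together with

$$W=\big(\sqrt r\,(X_i-\bar X)+\xi_i\big)_{i\in A}.$$

The quadratic part of the log-likelihood of $W$ is

$$-\frac r2\sum_{i\in A}\|X_i\|^2+\frac12\Big\|\sum_{i\in A}X_i\Big\|^2.$$

Its cross terms cancel those of (E.2) within $A$. So the vectors $(X_i)_{i\in A}$ are independent given $(W,X_{-A})$. By the product structure of transcripts, they remain independent when $\Pi$ is also given. Hence

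$$\operatorname{mmse}(S\mid\Pi,W,X_{-A})=\sum_{i\in A}\operatorname{mmse}(X_i\mid\Pi,W,X_{-i})=\sum_{i\in A}e_i(r-1).$$

For the last equality, note that given $X_{-i}$, the variable $W$ consists of independent unit-noise observations of multiples of $X_i$. The squares of the multipliers sum to $r-1$.

Since $1\notin A$, the estimate $\hat S$ is a function of $(\Pi,X_{-A})$. By (E.3), $\sum_{i\in A}e_i(r-1)\le k/8$. Averaging over all $A$ of size $r$ gives

$$\frac1{n-1}\sum_{i=2}^ne_i(r-1)\le\frac k{8r}\qquad(1\le r\le n-1).\tag{E.4}$$

**Step 3: adding the scales.** Put $Y_i=\sqrt{n-1}\,X_i+\xi_i$. Use data processing, the chain rule, and (E.1) for the law of $X_i$ given $(X_{-i},\Pi)$. This gives

$$\begin{aligned}I(X_i;\Pi\mid X_{-i})&\ge I(Y_i;\Pi\mid X_{-i})\\&=I(Y_i;X_i\mid X_{-i})-I(Y_i;X_i\mid X_{-i},\Pi)\\&\ge\frac k2\ln\frac{n+1}2-\frac12\sum_{r=1}^{n-1}e_i(r-1).\end{aligned}$$

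We have $(n+1)/2\ge\sqrt n$ and $\sum_{r<n}1/r\le2\ln n$. Summing over $i\ge2$ and using (E.4), we obtain

$$\sum_{i=2}^nI(X_i;\Pi\mid X_{-i})\ge\frac{(n-1)k}8\ln n.$$

Given $X_{-i}$ and the earlier bits, a bit of $\Pi$ is determined unless agent $i$ writes it. Thus $I(X_i;\Pi\mid X_{-i})$ is at most $\ln2$ times the expected number of bits written by agent $i$. It follows that

$$200T\ge\frac{(n-1)k}8\log_2n.\qquad\square$$

## F PROOFS FOR LINEAR MODELS AND LIPSCHITZ OBJECTIVES

*Proof of Corollary 5.2.* If $0\le\ell_{ij}''\le L$, then $\operatorname{tr}\nabla^2F\le L$. By (A.1), $F_\sigma(u)\le F(u)+L\sigma^2/2$ for all $u$ and $\sigma$.

For the logistic loss, apply Theorem 4.2(a) with $L=\tau=1$ and $v=V(0)$. The condition on $v$ holds because $F\ge0$ and $v\le\ln2\le R^2$.

For Lipschitz losses, replace each $\ell$ by $\tilde\ell(r)=\mathbb E\,\ell(r+\varepsilon\zeta/2)$, with $\zeta$ standard Gaussian. Then $\ell\le\tilde\ell\le\ell+\varepsilon/2$, and Gaussian integration by parts gives $0\le\tilde\ell''\le2/\varepsilon$. Apply Theorem 4.2(a) to the new objective with $L=\tau=2/\varepsilon$ and accuracy $\varepsilon/2$. Its minimum $v$ over the ball is at most $V(0)+\varepsilon/2\le2\le LR^2$. $\square$

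*Proof of Proposition 5.3.* In (a) and (b), agent 1 has a constant loss and agent 2 has a loss indexed by $b\in\{\pm1\}^k$. Let $\varrho$ be the fraction of indices $j\le k$ for which the output has $b_jx_j\le0$.

Suppose that a $T$-bit protocol ensures $\varrho\le1/10$ with probability $2/3$ for every $b$. Fix its randomness so that it succeeds for two thirds of all $b$. Agent 1 then has at most $2^T$ possible outputs. By the entropy bound on Hamming balls, each output succeeds for at most $2^{k/2}$ vectors $b$. Hence $T\ge k/2-1$. It remains to choose instances that force $\varrho\le1/10$.

*(a)* Take $k=\lfloor(R/(60\sigma))^2\rfloor$, $f_1=0$ and

$$f_2(x)=\frac G{\sqrt k}\sum_{j\le k}\Big|x_j-\frac{Rb_j}{\sqrt k}\Big|.$$

This function is $G$-Lipschitz. We have $V(\sigma)\le G\sigma\sqrt k/2\le GR/120$ and $F(x)\ge GR\varrho/2$. If $\varepsilon\le GR/120$, the guarantee gives $\mathbb E\varrho\le1/30$. By Markov's inequality, $\varrho\le1/10$ with probability at least $2/3$.

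*(b)* For Lipschitz losses, take $k=\lfloor(R/(20\varepsilon))^2\rfloor$ and $f_2(x)=\frac1k\sum_{j\le k}|x_j-Rb_j/\sqrt k|$. For small $\varepsilon$, each loss is at most 1 at zero. The excess loss is at least $R\varrho/(2\sqrt k)\ge10\varepsilon\varrho$.

For the logistic loss, put $\varphi(r)=\ln(2\cosh(r/2))$. Then

$$(\tfrac12+p)\ell(r)+(\tfrac12-p)\ell(-r)=\varphi(r)-pr.\tag{F.1}$$

Take $p=\sqrt{10\varepsilon}\le1/4$, $k=\lfloor R^2/(25p^2)\rfloor$ and

$$f_2(x)=\frac1k\sum_{j\le k}\big(\varphi(x_j)-pb_jx_j\big).$$

Term $j$ is minimized at $x_j=2b_j\operatorname{artanh}(2p)$, which has magnitude at most $5p$. So a minimizer lies in the ball of radius $R$. Since $\varphi(r)\le\ln2+r^2/8$, each term has minimum at most $\ln2-2p^2$. When $b_jx_j\le0$, the term is at least $\ln2$. The excess of $F$ is therefore at least $p^2\varrho=10\varepsilon\varrho$.

*(c)* A cap $\{a':\langle a,a'\rangle>1/2\}$ of the unit sphere has measure at most $e^{-d/8}$. Hence there is a set of at least $e^{d/8}$ unit vectors with pairwise distances at least 1. For $a,a'$ in this set, (F.1) shows that

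$$f_1(x)=\varphi(\langle a,x\rangle)-\tfrac14\langle a,x\rangle,\qquad f_2(x)=\varphi(\langle a',x\rangle)+\tfrac14\langle a',x\rangle$$

are weighted logistic losses.

If $a=a'$, an output with $\langle a,x\rangle\ge1/2$ has excess loss at least $\ln\cosh(1/4)>0.03$. If $a\ne a'$, the point $u=2\ln3\cdot(a-a')/\|a-a'\|^2$ has norm less than 3 and minimizes both losses. An output with $\langle a,x\rangle\le1/2$ then has excess loss at least

$$\tfrac12\big[\varphi(\tfrac12)-\tfrac18-\varphi(\ln3)+\tfrac14\ln3\big]>0.018.$$

So the output of agent 1 reveals whether $a=a'$.

Suppose that $(a,a)$ and $(a',a')$ had the same transcript for some $a\ne a'$. Then $(a,a')$ would have it too, and agent 1 would give the same output on $(a,a)$ and $(a,a')$. This is impossible. There are therefore at least $e^{d/8}$ transcripts, which requires at least $d/8$ bits. $\square$
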